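# The Cost of Training below the Facility-Location Floor in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diverse client selection replaces $N$ clients by $M$ representatives with similar gradients. If the facility-location cost of the selection at the optimum is $Q$, training on the representatives reaches distance $Q/\mu$ from the optimum at a cost independent of $N$. We study the cost of improving this floor by a factor $t$, for smooth $\mu$-strongly convex clients with condition number $\kappa\ge2$ and no similarity assumption away from the optimum. For fixed $\xi>0$ and $1+\xi\le t\le\sqrt N$, every randomized first-order method needs $\Omega(N+N^{1/4}\sqrt{t\kappa})$ client gradients in high dimension. For fixed $M$ and exact gradients, a new algorithm matches this bound up to logarithms when $t$ is constant or $\kappa\ge N^2$. If each gradient at the optimum is also within $G\ge2Q$ of its representative's, and $N\ge t^2G/Q$, the complexity is $\tilde\Theta(t^2G/Q+t(G/Q)^{1/4}\sqrt\kappa)$.

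## I. Introduction

In federated learning (FL), a parameter server (PS) can work with only a few clients at a time. FedCG [1], following DivFL [2], chooses them so that every other client has a representative with a nearby gradient. The average distance to the representative is the *facility-location cost*. The convergence bound in [1] has the form $O(1/K)+O(\alpha)+O(\beta)$ after $K$ rounds. Here $\beta$ is a compression error, and $\alpha$ is a selection error that the facility-location cost controls.

We call the error left by the selection the *floor*. Three obstacles stand in the way of lowering it. *(1) Rare clients.* The facility-location cost is a first moment, so a few badly represented clients may account for all of it. *(2) An unknown reference point.* Good representation at the optimum says little about the gradients at the current model. *(3) Ill-conditioning.* Locating even one client's minimizer can take about $\sqrt\kappa$ gradient evaluations.

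One can ignore the selection and run an optimal finite-sum method, at cost $\tilde O(N+\sqrt{N\kappa})$ [3], [4]. We therefore ask: *given a selection of cost $Q$ at the optimum, how much work does it take to beat its floor by a factor $t$?*

Neither a scan of the clients nor a full solve gives the answer. *Firstly*, a scan can be defeated, because well-represented clients can imitate a badly represented one for many local steps. *Secondly*, the imitations cannot all be long, because they must be consistent with one optimum at bounded distance. These two effects balance at $N^{1/4}\sqrt\kappa$.

Our results concern smooth, strongly convex clients. Let $G\in[2Q,NQ]$ bound the largest distance to a representative's gradient at the optimum, and put $m=\min\{N,t^2G/Q\}$.

- We prove a lower bound of $\Omega(m+m^{1/4}\sqrt{t\kappa})$ gradient queries for $1+\xi\le t\le\sqrt N$ and $\kappa\ge2$. It holds for all randomized methods in high dimension. The cost thus jumps exactly at distance $Q/\mu$.
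- We give an algorithm that uses $\tilde O\big(M(t\sqrt{mG/Q}+m^{1/4}\sqrt{t\kappa})\big)$ exact gradients. For fixed $M$, its coefficient of $\sqrt\kappa$ is optimal up to logarithms throughout that range.
- For fixed $M$, the two bounds match in full, up to logarithms, if $N\ge t^2G/Q$, or $t$ is constant, or $\kappa\ge N^2$.

Section II discusses earlier work and Section III states the problem. Section IV proves the lower bound. Section V presents the algorithm, Section VI analyzes it, and Section VII concludes.

## II. Related Work

One line of work exploits similarity between components. CRAIG [5], DivFL [2] and FedCG [1] select by facility location and prove convergence to a neighborhood of the optimum. Allen-Zhu, Yuan and Sridharan [6] accelerate linear models whose feature vectors form clusters. Dorn [7] determines the cost of finding a few exceptional components in nonconvex sums, when gradient predictions for all other components are exact everywhere. These works use information along the trajectory or on the whole space.

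A second line concerns general sums, or heterogeneity measured only at the optimum. Woodworth and Srebro [4] show that order $N+\sqrt{N\kappa}$ is necessary for general sums, and Katyusha [3] attains it up to logarithms. Running Katyusha on a random subsample gives $\tilde O(m+\sqrt{m\kappa})$ in our setting for fixed $M$. This is the best bound we know how to obtain from earlier results. Variance at the optimum with fresh samples is treated in [8], and exact interpolation with reusable samples in [9].

The first moment of the optimal gradients appears in importance sampling. Richtárik, Sadiev and Demidovich [10] sample in proportion to the unknown optimal gradient norms, and El Hanchi and Stephens [11] learn such probabilities online. We know of no earlier matching bounds on gradient complexity under a first-moment condition at the optimum.

We borrow several tools. Random chains with dead zones are from [4], local smoothing of a nonsmooth hard function is from [12], and the radial term that handles distant queries is from [13]. Our basic update is that of Point-SAGA [14]. We run it with Poisson clocks, as in [15], on stratified batches, as in [16]. The new ingredients are the decoy construction of Section IV and the multiscale rule that sets the update rates in Section V.

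## III. Preliminaries and Problem Formulation

### A. Federated Learning Basics

The PS minimizes $F=\frac1N\sum_{n=1}^NF_n$ over $\mathbb R^d$, where $N\ge2$. The minimizer is $x^*$.

**Assumption 1.** Every $F_n$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$.

We use two standard facts.

1. On a smooth strongly convex function with condition number $c$ and minimizer $x^\circ$, $k$ steps of accelerated gradient descent (AGD) give $\|x_k-x^\circ\|^2\le(1+c)e^{-k/\sqrt c}\|x_0-x^\circ\|^2$ [17].
2. For finite convex $\phi$, the Moreau envelope $\phi^\lambda(x)=\min_p\{\phi(p)+\frac\lambda2\|p-x\|^2\}$ is convex and $\lambda$-smooth. Its gradient is $\lambda(x-p)$, where the proximal point $p$ is characterized by $\lambda(x-p)\in\partial\phi(p)$ [18].

### B. Representative Clients

A selection consists of a set $\mathcal M$ of at most $M$ clients and a map $\pi:[N]\to\mathcal M$ that fixes $\mathcal M$ pointwise. Put
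$$\gamma_j=|\pi^{-1}(j)|,\qquad e_n=\nabla F_n(x^*)-\nabla F_{\pi(n)}(x^*).$$

**Assumption 2.** $\frac1N\sum_n\|e_n\|\le Q$ and $\max_n\|e_n\|\le G$, where $0<2Q\le G\le NQ$.

When $\pi$ assigns nearest representatives, the average is the selection objective of [1] evaluated at $x^*$. Taking $G=NQ$ makes the second condition redundant.

Let $x_\pi$ minimize $F_\pi=\sum_{j\in\mathcal M}\frac{\gamma_j}NF_j$. Since $\nabla F_\pi(x^*)=-\frac1N\sum_ne_n$, strong convexity gives the floor
$$\|x_\pi-x^*\|\le Q/\mu.\tag{1}$$
AGD approximates $x_\pi$ with $O(M\sqrt\kappa)$ client gradients, times a logarithm of $\kappa$ and the relative accuracy.

### C. Problem Formulation

The PS knows $\pi$, all the parameters, and a point $x^0$ with $\|x^0-x^*\|\le2Q/\mu$, which (1) makes cheap to find. A query $(n,x)$ returns $F_n(x)$ and $\nabla F_n(x)$. Queries may be adaptive, randomized and placed anywhere. The goal is
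$$\mathbb E\|\hat x-x^*\|^2\le\Big(\frac Q{\mu t}\Big)^2.\tag{2}$$

Let $\mathcal C(t)$ be the least worst-case expected number of queries with which (2) can be guaranteed in every dimension. Throughout,
$$m=\min\{N,\;t^2G/Q\},$$
and $\tilde O$ hides powers of logarithms of $N$, $\kappa$ and $t$. In the proofs we rescale so that $\mu=Q=1$.

## IV. Complexity Analysis

Fix $\xi\in(0,1]$ and $1+\xi\le t\le\sqrt N$. The notation introduced in this section is local to it. Set
$$\zeta=\frac\xi{20},\qquad\lambda=\kappa-1,\qquad k=\max\{1,\lfloor t^2/2\rfloor\},$$
$$b=\Big\lfloor\min\Big\{\frac{N-1}k,\frac G2\Big\}\Big\rfloor,\qquad T=\Big\lfloor\frac{\zeta\sqrt\lambda}{14\,k^{1/2}b^{3/4}}\Big\rfloor.$$
Then
$$b\ge1,\qquad \frac{t^2}4\le k\le\frac{t^2}{1+\xi},\qquad kb\ge\frac m{16}.\tag{3}$$

**Clients.** There are $k$ groups, each containing $b$ types. Each type $(j,a)$ is held by $\lfloor(N-1)/(kb)\rfloor$ clients, so it has weight $\omega\in[\frac1{2kb},\frac1{kb}]$ in $F$. The remaining clients hold $\frac12\|x\|^2$. One of them is the sole representative, and $x^0=0$. Put $\Lambda=1/(k\omega)$, so that $\Lambda\le2b\le G$.

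In each group, draw one *special* type $a_j$ uniformly and independently. The other types are *decoys*. Independently, draw a uniformly random orthonormal family consisting of vectors $w_j$ and $u_{j,a,i}$, for $j\le k$, $a\le b$ and $i\le T$. Type $(j,a)$ holds the loss
$$\tfrac12\|x\|^2+\phi_{j,a}^\lambda(x),$$
where $\phi_{j,a}$ is the convex function defined next. Assumption 1 therefore holds.

If $T=0$, put $v_j=w_j$ and $\nu=1$. Let $\phi_{j,a}=0$ for decoys and $\phi_{j,a_j}(x)=-\Lambda\langle v_j,x\rangle$.

If $T\ge1$, put $c_{a,a}=1$ and $c_{a,a'}=b^{-1/2}$ for $a'\ne a$. Define the unit vector
$$v_j=\nu w_j+\frac\zeta{\sqrt T}\sum_{a,i}c_{a_j,a}\,u_{j,a,i},\qquad \nu=\sqrt{1-\zeta^2(2-1/b)},$$
and the constants
$$\sigma=\frac{2\Lambda\sqrt T}\zeta,\qquad\sigma'=\frac{\Lambda\zeta}{\sqrt T},\qquad\eta=\frac\Lambda{k\sqrt b},\qquad\delta=\frac\eta{3\sigma T}.$$
They satisfy
$$\Lambda\le\sigma,\qquad2T\sigma'\le\sigma,\qquad\frac{8\sigma}\delta=\frac{96\Lambda k\sqrt b\,T^2}{\zeta^2}\le\lambda.\tag{4}$$

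Within group $j$, write $x_{a,i}=\langle u_{j,a,i},x\rangle$. Each type has a *chain* and a *wall*:
$$\ell_a(x)=\sigma\Big(-x_{a,1}+\sum_{i<T}(x_{a,i}-x_{a,i+1}-\delta)_+\Big),$$
$$W_a(x)=\sigma'\sum_{a',i}c_{a,a'}\,(-x_{a',i}-c_{a,a'}\delta)_+.$$
Choose $\Gamma\ge2\Lambda$, independent of $d$, so that every $\ell_a+W_a$ is $\Gamma/2$-Lipschitz. Put
$$\rho=1+\Lambda/\lambda,\qquad B=\rho+(\eta+\Lambda\rho)/\Gamma,\qquad\psi(x)=\Gamma(\|x\|-B).$$
Finally, let
$$\phi_{j,a}(x)=\max\big\{\ell_a(x)+W_a(x),\;\;-\eta-\mathbf 1[a=a_j]\,\Lambda\langle v_j,x\rangle,\;\;\psi(x)\big\}.\tag{5}$$

The chain conceals the middle piece for $T$ queries. The special type pulls the optimum along $v_j$, which also moves every decoy onto its flat piece. The wall prevents the PS from exposing the special type with directions learned from decoys.

**Lemma 1.** The optimum is $x^*=\frac1k\sum_jv_j$. The residual $e_n$ equals $-\Lambda v_j$ for clients of type $(j,a_j)$ and is zero for all other clients. In particular, Assumption 2 holds and $\|x^*\|\le1$.

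*Proof.* Let $z=\frac1k\sum_jv_j$. We show that $\nabla\phi_{j,a}^\lambda(z)$ is $0$ for decoys and $-\Lambda v_j$ for the special type. This is immediate if $T=0$.

Otherwise, let $p=z+\Lambda v_j/\lambda$. At both $z$ and $p$, the coordinates are nonnegative and constant along each chain, so all hinge terms vanish. Both points have norm at most $\rho$, so $\psi$ does not exceed the middle piece of (5) there.

For a decoy, $\ell_a(z)=-2\eta$. The constant piece thus attains the maximum at $z$, and $0\in\partial\phi_{j,a}(z)$.

For the special type, put $s=1/k+\Lambda/\lambda$. Since $\Lambda s\ge\eta$,
$$\ell_{a_j}(p)=-2\Lambda s\le-\eta-\Lambda s.$$
The middle piece thus attains the maximum at $p$. Hence $\lambda(z-p)=-\Lambda v_j\in\partial\phi_{j,a_j}(p)$, as required.

It follows that $\nabla F(z)=z-\omega\Lambda\sum_jv_j=0$. The mean residual norm is $k\omega\Lambda=1$. ∎

**A masked oracle.** Count the queries to each type, over all clients holding it. Initially every vector is hidden. On the $r$-th query to type $(j,a)$, the masked oracle proceeds as follows.

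- If $r\le T$, it reveals $u_{j,a,r}$.
- If $r=T+1$, the type is *opened*. If the type is special, group $j$ becomes *solved* and all its vectors are revealed.
- If the group is solved or $T=0$, it answers truthfully. Otherwise it replaces $\phi_{j,a}$ by $\tilde\phi$, the decoy version of (5) with every hinge term that involves a hidden vector deleted.

Queries to the remaining clients are answered truthfully. For $T\ge1$, call a query $x$ *harmless* if $\|x\|>B':=2B+\Gamma/\lambda$, or if $|\langle u,x\rangle|\le\delta/(5\sqrt b)$ for every vector $u$ hidden just before the query. For $T=0$, all queries are harmless.

**Lemma 2.** The masked oracle gives the true answer to every harmless query.

*Proof.* Assume that $T\ge1$ and that the group remains unsolved. Let $p$ be the proximal point of $\phi=\phi_{j,a}$ at $x$. It suffices to show that $\phi=\tilde\phi$ near $p$. In that case $p$ is also the proximal point of $\tilde\phi$, so the two envelopes have the same value and gradient at $x$.

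If $\|x\|>B'$, then $\|p\|>2B$, because $\phi$ is $\Gamma$-Lipschitz. Near such a point both functions equal $\psi$.

Otherwise, consider the first two pieces of (5). Their subgradients have coordinates of absolute value at most $2\sigma c_{a,a'}$ along $u_{j,a',i}$, and at most $\sigma$ along $w_j$. If $p\ne0$, the optimality condition reads
$$(1+c)p=x-\theta g/\lambda,$$
where $c\ge0$, $\theta\in[0,1]$, and $g$ is a convex combination of such subgradients. By (4), the coordinates along vectors hidden before the query satisfy
$$|p_{a',i}|<c_{a,a'}\,\delta/2,\qquad|\langle w_j,p\rangle|<\delta/2.\tag{6}$$
This also holds if $p=0$.

Both ends of each deleted chain link were hidden before the query. By (6), every deleted hinge term therefore vanishes near $p$. This settles the case of a decoy.

For the special type we have $r\le T$, so (6) applies to $p_{a,T}$. Telescoping the chain gives
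$$\ell_a(p)\ge-\sigma p_{a,T}-\sigma(T-1)\delta>-\sigma(T-\tfrac12)\delta.$$
Since $\sum_{a',i}c_{a,a'}^2\le2T$, the definition of the wall gives
$$-\Lambda\langle v_j,p\rangle\le\Lambda|\langle w_j,p\rangle|+W_a(p)+2T\sigma'\delta\le W_a(p)+\tfrac32\sigma\delta.$$
Now $\eta=3\sigma T\delta>\sigma(T+1)\delta$. So at $p$, the first piece of (5) strictly exceeds both versions of the middle piece. Hence $\phi=\tilde\phi$ near $p$. ∎

**Theorem 1.** For every $\xi\in(0,1]$ there is $c_\xi>0$ with the following property. Under Assumptions 1 and 2, for all $M\ge1$ and $1+\xi\le t\le\sqrt N$,
$$\mathcal C(t)\ge c_\xi\big(m+m^{1/4}\sqrt{t\kappa}\big).$$

*Proof.* Put $Z=kb(T+1)$. By (3) and the definition of $T$,
$$Z\ge\max\Big\{kb,\;\frac\zeta{14}\sqrt\lambda\,k^{1/4}(kb)^{1/4}\Big\}\ge c\,\zeta\big(m+m^{1/4}\sqrt{t\kappa}\big)$$
for an absolute constant $c>0$. Suppose an algorithm makes at most $\zeta^3Z$ queries in expectation on every instance. We may assume $\|\hat x\|\le1$, since projecting onto the unit ball does not increase its error on our instances. Run it against the masked oracle, and stop it with output $0$ if it attempts more than $\zeta^2Z$ queries.

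*Few groups are solved.* Fix the vectors, the algorithm's coins, and all special types outside group $j$. The run in which every opening in group $j$ finds a decoy determines an order of openings. The actual masked run follows this order until it opens $a_j$. So group $j$ is solved within its first $\zeta b$ openings with probability at most $\zeta$.

There are at most $\zeta^2kb$ openings in total, so at most $\zeta k$ groups receive more than $\zeta b$ of them. The expected number of solved groups is therefore at most $2\zeta k$.

*Hidden vectors are not guessed.* Condition on the coins, the special types and the vectors revealed so far. Each hidden vector $u$ is then uniform on the unit sphere of a subspace of dimension at least $d-k(bT+1)$. The next query or output $x$ satisfies
$$\mathbb E\langle u,x\rangle^2\le\frac{\|x\|^2}{d-k(bT+1)}.$$
Take $d$ large, and apply Markov's inequality and a union bound. With probability at least $1-\zeta$, all queries are harmless and $|\langle w_j,\hat x\rangle|\le\zeta/k$ for every unsolved group. On this event, Lemma 2 shows that the true and masked runs agree up to the cutoff.

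*The error is large.* The true run exceeds the cutoff with probability at most $\zeta$. Outside the two exceptional events, each unsolved group contributes at least $(\nu-\zeta)^2/k^2\ge(1-4\zeta)/k^2$ to the squared error. Consequently,
$$\mathbb E\|\hat x-x^*\|^2\ge\frac{(1-4\zeta)^2}k\ge\frac{(1-0.4\xi)(1+\xi)}{t^2}>\frac1{t^2}.$$
Some fixed instance therefore violates (2). ∎

**Remark:** A FedCG run with $K$ rounds, $M$ clients per round and $H$ noiseless local steps makes $KMH$ queries. Theorem 1 bounds this product for every rule of reselection, compression and aggregation.

For $t<2$ we have $k=1$, so the gradients at the optimum take only two values. A two-client selection of cost zero then exists, although the PS is not given it. With $G=NQ$, training still costs $\Omega(N+N^{1/4}\sqrt\kappa)$. If the gradients took only one value, AGD on any single client would suffice.

## V. Algorithm Design

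The algorithm runs in stages, each of which halves the distance to the optimum. Section V-A defines a stage. Section V-B describes the local solves, and Section V-C decides how often each one is performed.

### A. Overall Training Process

Enumerate each cluster $\pi^{-1}(j)$. For $u\in(0,1]$, let $n_j(u)$ be its $\lceil u\gamma_j\rceil$-th member, and define the batch loss
$$\Psi_u=\sum_{j\in\mathcal M}\frac{\gamma_j}NF_{n_j(u)}.$$
It satisfies Assumption 1, and its gradient costs at most $M$ queries. Moreover,
$$\nabla\Psi_u(x^*)=\sum_j\frac{\gamma_j}Ne_{n_j(u)}-\frac1N\sum_ne_n.$$
For uniform $u$, this vector has mean zero, mean norm at most $2$, and norm at most $2G$.

A stage of radius $R\le2$ starts from a point $y_0$ with $\mathbb E\|y_0-x^*\|^2\le R^2$. Put $s=\min\{N,\lceil2^{13}G/R^2\rceil\}$.

- If $s<N$, draw $s$ independent batches and give each weight $1/s$.
- If $s=N$, cut $(0,1]$ at all multiples of $1/N$ and of each $1/\gamma_j$. Take one batch per interval, weighted by the interval's length.

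Rescale each loss to $\Psi(Rx)/R^2$ and each point by $1/R$. Put $A=2/R$ and $\Lambda=2G/R$. We now have at most $2s$ losses $\Psi_n$, with weights $q_n\le1/s$ that sum to one. With $\bar g=\sum_nq_n\nabla\Psi_n(x^*)$, they satisfy
$$\begin{gathered}\|\nabla\Psi_n(x^*)\|\le\Lambda,\qquad\mathbb E\sum_nq_n\|\nabla\Psi_n(x^*)\|\le A,\\ \mathbb E\|\bar g\|^2\le2^{-11},\qquad\mathbb E\|y_0-x^*\|^2\le1.\end{gathered}\tag{7}$$
For the third bound, $\bar g=0$ if $s=N$, and otherwise $\mathbb E\|\bar g\|^2\le A\Lambda/s$.

### B. Local Update Strategy

Let $J$ be the least positive integer with $4^J\ge2^{11}(J+8)A\Lambda/s$. Set
$$\bar P=2^J,\qquad r=\frac1{2^8(J+8)A}.$$
Thus $\bar P=\tilde O(1+\sqrt{A\Lambda/s})$ and $1/r=\tilde O(A)$.

The *rates* are the powers of two in $[1/(2s),\bar P]$. The smallest is denoted $\underline P$, and $\underline P<1/s$. The *sizes* are the powers of two in $[\underline P/\bar P,1]$. Their sum $\Theta$ lies in $[1,2]$.

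A *slot* is a pair $i=(n,\theta)$ of a batch and a size. Let $I=\tilde O(s)$ be the number of slots, and define
$$w_i=\theta q_n,\qquad r_i=\theta r,\qquad f_i=w_i\Psi_n,\qquad a_i=\nabla f_i(x^*).$$
By (7) and the choice of $J$,
$$\sum_ia_i=\Theta\bar g,\qquad\|a_i\|\le\frac{r_i\bar P^2}8,\qquad\mathbb E\sum_ir_i\|a_i\|\le2rA.\tag{8}$$

Given the current model $y$, a rate $P$ and a vector $h$, a *local solve* runs AGD from $y$ on
$$f_i(x)-\langle h,x\rangle+\tfrac P2\|x-y\|^2.$$
Let $x^\circ$ be the exact minimizer and $g^\circ=g_i^\circ(P,h)=\nabla f_i(x^\circ)$. Then $P(y-x^\circ)=g^\circ-h$.

Put $\delta=\underline P/(2^9I\bar P^4)$. We run a predetermined number of steps that guarantees $\|x-x^\circ\|\le\frac{\delta P}{P+\kappa}\|y-x^\circ\|$. This costs
$$\tilde O\big(\min\{\sqrt\kappa,\;1+\sqrt{\kappa w_i/P}\}\big)\tag{9}$$
batch gradients. The solve returns $x$ and $g=g_i(P,h)=\nabla f_i(x)$. Since $f_i$ is $\kappa$-smooth,
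$$\|g-g^\circ\|\le\delta\|g^\circ-h\|,\qquad\|g-h+P(x-y)\|\le2\delta\|g-h\|.\tag{10}$$

The exact solutions have two useful properties.

**(P1)** $\|g_i^\circ(P,h)-g_i^\circ(P,0)\|\le\|h\|$. Indeed, $g_i^\circ(P,h)$ is the gradient of the $P$-smooth envelope $f_i^P$ at $y+h/P$.

**(P2)** For fixed $n$ and $y$, the quantity $\|g_i^\circ(P,0)\|/w_i$ is a nonincreasing function of the step $w_i/P$. To see this, let $z,z'$ be the gradients of $\Psi_n$ at the proximal points for steps $\gamma<\gamma'$. Monotonicity and Cauchy–Schwarz give $(\|z\|-\|z'\|)(\gamma'\|z'\|-\gamma\|z\|)\ge0$, which rules out $\|z'\|>\|z\|$.

### C. Rate Decision Strategy

Put $\chi(P)=P\max\{1,P\}$. Slot $(n,\theta)$ *passes at rate $P$* if
$$\|g_{(n,\theta')}(P,0)\|>\theta'r\,\chi(P)\quad\text{for all sizes }\theta'\le\theta.$$
The test examines sizes in increasing order and stops at the first failure. An expensive solve is thus attempted only after all cheaper ones have returned a large gradient.

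Let $d_i$ be the largest rate at which slot $i$ passes, or $\underline P$ if there is none. It is a deterministic function of $y$. Each slot also keeps a level $p_i$ and a vector $h_i$. Its current rate is $P_i=\max\{d_i,p_i\}$.

> **Algorithm 1: One stage**
>
> 1. Set $y=y_0$, and set $h_i=0$ and $p_i=0$ for all $i$. For every slot $i$ and rate $P$, start an independent Poisson clock of rate $P$.
> 2. Run over the time interval $[0,8]$. Between rings, move the model by $\dot y=-\sum_ih_i$, which needs no queries.
> 3. When clock $(i,P)$ rings, test slot $i$ at all rates $P'\ge P$. This decides whether $P_i=P$. If so, compute $g=g_i(P,h_i)$, set $y\leftarrow y-(g-h_i)/P$, and do one of the following.
>    - **Store.** If $P=p_i$ and $\|g\|\le r_iP^2$, set $h_i\leftarrow g$.
>    - **Reset.** Otherwise set $h_i\leftarrow0$. If $P\ge1$, also set $p_i\leftarrow\min\{2P,\bar P\}$.
> 4. Draw a uniform time in $[0,8]$, and a slot $i$ with probability $w_i/\Theta$. Return the point produced by that slot's local solve with the values of $y,P_i,h_i$ at that time.

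Slot $i$ is updated at rate exactly $P_i$. Its level never decreases, and $\|h_i\|\le r_ip_i^2$ always holds.

## VI. Performance Evaluation

The evaluation is analytical. At any time, let $(x_i,g_i)$ be the result that a local solve with $y,P_i,h_i$ would give. Let $\mathcal R$ be the set of slots whose update would be a reset.

### A. Accuracy

**Lemma 3.** Let $i\in\mathcal R$ and $P=P_i$.

(a) If $P>\underline P$, then $\|g_i\|\ge r_i\chi(P)/2$.

(b) If $P<\bar P$, then $\|g_i\|\le6r_i\chi(P)$.

*Proof.* (a) If $P=p_i$, this follows from the reset rule. Otherwise the slot passes at $P$, and $\|h_i\|\le r_i\chi(P)/4$. By (10) and (P1),
$$\|g_i\|\ge\Big[(1-\delta)\Big(\frac1{1+\delta}-\frac14\Big)-\frac\delta4\Big]r_i\chi(P)\ge\frac{r_i\chi(P)}2.$$

(b) The slot fails at rate $2P$, and $\chi(2P)\le4\chi(P)$. So some size $\theta'\le\theta$ satisfies
$$\|g^\circ_{(n,\theta')}(2P,0)\|\le\frac{4\theta'r\chi(P)}{1-\delta}.$$
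Property (P2) gives $\|g_i^\circ(P,0)\|\le4r_i\chi(P)/(1-\delta)$. Now apply (P1) and (10), using $\|h_i\|\le r_i\chi(P)$. ∎

**Lemma 4.** Under (7), Algorithm 1 satisfies
$$\mathbb E\int_0^8\Big(\sum_iw_i\|x_i-x^*\|^2+\sum_{i\in\mathcal R}\frac{\|g_i\|^2}{8P_i}\Big)d\tau\le2.\tag{11}$$
In particular, its output has mean squared error at most $1/4$.

*Proof.* Define
$$\Phi_i(h,p)=\frac{\|h\|^2-2\langle h,a_i\rangle}{2p^2},\qquad V=\frac12\|y-x^*\|^2+\sum_i\Phi_i(h_i,p_i),$$
with $\Phi_i(0,0)=0$. The bound on $h_i$ gives
$$\Phi_i(h_i,p_i)\ge-r_i\|a_i\|.\tag{12}$$
We compute the contribution of slot $i$ to the drift of $V$. Write $a,g,h,p,P$ for its quantities, and put $y^+=y-(g-h)/P$.

*Basic contribution.* Suppose first that the update changes $\Phi_i$ by $\Phi_i(g,P)-\Phi_i(h,P)$, as a store does. The flow and the jump together contribute
$$-\langle g,y-x^*\rangle+\frac{\|g-h\|^2+\|g-a\|^2-\|h-a\|^2}{2P}=-\langle a,y-x^*\rangle-\langle g-a,y^+-x^*\rangle.$$
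Strong convexity gives $\langle g-a,x_i-x^*\rangle\ge w_i\|x_i-x^*\|^2$. By (10), $\|y^+-x_i\|\le2\delta\|g-h\|/P$. Since $\|a\|,\|h\|\le\bar P^2$, the contribution is at most
$$-\langle a,y-x^*\rangle-w_i\|x_i-x^*\|^2+\frac{4\delta}P\big(\|g\|^2+\bar P^4\big).$$
By the choice of $\delta$, the last term is at most $\frac1{64I}$ for a store, and at most $\frac1{64I}+\frac{\|g\|^2}{8P}$ for a reset.

*Correction for a reset.* A reset changes $\Phi_i$ by $-\Phi_i(h,p)$, so we must add
$$P\big[\Phi_i(h,P)-\Phi_i(h,p)\big]-P\,\Phi_i(g,P).$$
The bracket equals $(p^2/P^2-1)\Phi_i(h,p)$. By (12) it is at most $r_i\|a\|$, and it vanishes if $p=\bar P$. Also,
$$-P\,\Phi_i(g,P)\le-\frac{\|g\|^2}{2P}+\frac{\|g\|\|a\|}P.$$
If $P<\bar P$, Lemma 3(b) bounds the last term by $6r_i\|a\|\max\{1,P\}$. If $P=\bar P$, then (8) and Lemma 3(a) give $\|a\|\le\|g\|/4$. In both cases, the correction is at most
$$-\frac{\|g\|^2}{4P}+7r_i\|a\|\max\{1,P\}\,\mathbf 1[p<\bar P].$$

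*Summation.* Let $D$ denote the integrand in (11). The drift of $V$ is at most
$$-D+2\|\bar g\|\|y-x^*\|+\frac1{64}+7\sum_{i\in\mathcal R,\;p_i<\bar P}r_i\|a_i\|\max\{1,P_i\}.\tag{13}$$
The jump rates and the flow are bounded, and the jump sizes grow at most linearly in $\|y-x^*\|$. Hence $Y=\sup_{\tau\le8}\mathbb E\|y_\tau-x^*\|^2$ is finite, and Dynkin's formula applies.

Condition on the batches, and consider slot $i$ in the last sum of (13). Times with $P_i<1$ contribute at most $8$ to the integral of $\max\{1,P_i\}$. The other times contribute, in expectation, the number of resets with $P_i\ge1$ and $p_i<\bar P$. Each such reset raises $p_i$, so there are at most $J$ of them. By (8), this sum and the terminal bound (12) together cost at most $8(J+8)\cdot2rA=1/16$.

Next, $2\|\bar g\|\|y-x^*\|\le\frac1{32}\|y-x^*\|^2+32\|\bar g\|^2$. Using (7), for every $\tau\le8$ we obtain
$$\frac12\mathbb E\|y_\tau-x^*\|^2+\mathbb E\int_0^\tau D\;\le\;\frac12+\frac Y4+\frac18+\frac18+\frac1{16}\;\le\;1+\frac Y4.$$
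This gives $Y\le4$, and then (11). The output has mean squared error at most $2/(8\Theta)\le1/4$. ∎

### B. Resource Overhead

**Lemma 5.** Under (7), Algorithm 1 uses $\tilde O(s+\sqrt{sA\Lambda}+s^{1/4}\sqrt{A\kappa})$ batch gradients in expectation.

*Proof.* We first show that
$$\mathbb E\int_0^8\sum_{i:\,P_i>\underline P}(r_iP_i)^2\,d\tau=O(1).\tag{14}$$
If $P_i>p_i$ and $P_i>\underline P$, then $i\in\mathcal R$. Lemma 3(a) gives $(r_iP_i)^2\le4\|g_i\|^2/P_i$, so (11) covers these terms.

If $P_i=p_i$, the level was set by an earlier reset of rate $P\ge\max\{1,p_i/2\}$. At that reset, Lemma 3(a) gave $\|g\|^2/P^2\ge(r_ip_i)^2/16$. The expected sum of $\|g\|^2/P^2$ over all resets equals
$$\mathbb E\int_0^8\sum_{i\in\mathcal R}\frac{\|g_i\|^2}{P_i}\,d\tau\le16.$$
Thus $\mathbb E\sum_i(r_ip_i)^2\le256$ at every time, which proves (14).

Now consider the clock of rate $P$ for slot $(n,\theta)$, and its test at a rate $P'\ge P$. By (9), the cost of this test per unit time is bounded as follows.

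- If the test fails at the smallest size, the cost is $\tilde O(P+\sqrt{\kappa q_n\underline P})=\tilde O(P+\sqrt\kappa/s)$.
- Otherwise, let $\theta'\le\theta$ be the largest size for which $i'=(n,\theta')$ passes. The test uses only sizes up to $2\theta'$, and $P_{i'}\ge P'\ge P$. The cost is $\tilde O(P+\sqrt{\kappa w_{i'}P_{i'}})$.

Each slot $i'$ is charged by only polylogarithmically many such tests, since they all concern its own batch. The updates of slot $i$ cost $\tilde O(P_i+\sqrt{\kappa w_iP_i})$ per unit time. When $P_i=\underline P$, the square root is at most $\sqrt\kappa/s$. Step 4 costs $\tilde O(\sqrt\kappa)$. The total expected cost is therefore
$$\tilde O\Big(s\bar P+\sqrt\kappa+\sqrt\kappa\;\mathbb E\int_0^8\sum_{i:\,P_i>\underline P}\sqrt{w_iP_i}\,d\tau\Big).$$
Since $w_i\le r_i/(rs)$, Hölder's inequality and (14) bound the expectation by
$$O\big(I^{3/4}/\sqrt{rs}\big)=\tilde O\big(s^{1/4}\sqrt A\big).$$
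Finally, $s\bar P=\tilde O(s+\sqrt{sA\Lambda})$ and $A\ge1$. ∎

**Theorem 2.** Under Assumptions 1 and 2, for every $t\ge1$,
$$\mathcal C(t)=\tilde O\Big(M\big(t\sqrt{mG/Q}+m^{1/4}\sqrt{t\kappa}\big)\Big).$$

*Proof.* Starting from $x^0$, run stages with $R=2,1,\frac12,\dots$, and stop after the first stage with $R/2\le1/t$. By Lemma 4, each output is a valid input to the next stage, and the last output satisfies (2).

There are $O(\log2t)$ stages, all with $R\ge1/t$. Each has $s=O(m)$, $A\le2t$ and $\Lambda\le2tG$. Apply Lemma 5, use $m\le t\sqrt{mG}$, and multiply by $M$. ∎

### C. Comparison of the Bounds

**Corollary 1.** Fix $M$ and $\xi$, and let $1+\xi\le t\le\sqrt N$. Under Assumptions 1 and 2,
$$\mathcal C(t)=\tilde\Theta\big(m+m^{1/4}\sqrt{t\kappa}\big)$$
in each of three cases: (i) $N\ge t^2G/Q$; (ii) $t=O(1)$; (iii) $\kappa\ge t\sqrt m\,G/Q$. Case (iii) includes all $\kappa\ge N^2$.

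*Proof.* The term $t\sqrt{mG/Q}$ equals $m$ in case (i). It is always at most $tm$, because $G/Q\le m$, and this covers case (ii). In case (iii) it is at most $m^{1/4}\sqrt{t\kappa}$. Theorems 1 and 2 therefore match. ∎

The table compares these results with the earlier bound $m+\sqrt{m\kappa}$. It assumes fixed $M$ and $1+\xi\le t\le\sqrt N$, and omits logarithms.

| Regime | Subsampling with Katyusha | Optimal cost |
|---|---|---|
| $G=NQ$, constant $t$ | $N+N^{1/2}\sqrt\kappa$ | $N+N^{1/4}\sqrt\kappa$ |
| $G=NQ$, $\kappa\ge N^2$ | $N^{1/2}\sqrt\kappa$ | $N^{1/4}\sqrt{t\kappa}$ |
| $N\ge t^2G/Q$ | $t^2G/Q+t(G/Q)^{1/2}\sqrt\kappa$ | $t^2G/Q+t(G/Q)^{1/4}\sqrt\kappa$ |

At $t=\sqrt N$, Theorem 1 gives $\Omega(N+\sqrt{N\kappa})$. From that accuracy onward, the selection offers no worst-case advantage over [3] beyond logarithms.

## VII. Conclusion

For smooth strongly convex clients, representative selection reaches distance $Q/\mu$ at a cost independent of the population. When only the facility-location cost at the optimum is bounded and $M$ is fixed, any constant-factor improvement costs $\tilde\Theta(N+N^{1/4}\sqrt\kappa)$ gradients in high dimension.

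Our hard instances have much larger gradient differences away from the optimum, so the lower bound does not cover the stronger hypothesis that Assumption 2 holds at every model. Our algorithm uses exact, uncompressed gradients. The optimal dependence on $M$ remains open, as does the gap between the first terms of Theorems 1 and 2 outside the cases of Corollary 1.
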